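# Exact or Arbitrarily Loose: Tractable Bounds on Robust Expected Utility with Mean, Covariance and Support Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case expected utility under known mean, covariance and support is hard to compute in general. It is commonly replaced by the convolution bound of Natarajan, Sim and Uichanco, or by the bound obtained from relaxing the covariance equation to a semidefinite inequality. We determine the supports on which these bounds have an approximation guarantee. Supports are closed and convex with nonempty interior, utilities are piecewise-linear and concave, and portfolio weights are unrestricted. If the support is described by a single second order cone constraint, the relaxed bound is exact, and so is the convolution bound for two-piece utilities. On every other support, both bounds overstate the risk premium by arbitrarily large factors for suitable moments and portfolios. For bounded supports, normalized payoffs and two-piece utilities with the mean at the kink, a reported premium $m$ guarantees a true premium of order $m$ on ellipsoids, $m^{3/2}$ on triangles, and $m^2$ on all other convex bodies. These orders are sharp. With three or more pieces, the convolution bound is exact for all data only when the support is the whole space. Consequences for partitioned statistics and worst-case CVaR are provided.

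## 1 Introduction

Consider an investor who knows the mean and covariance of asset returns and ranks portfolios by their worst-case expected utility. When returns are unrestricted, the problem reduces to a univariate one (see Popescu [15]). For piecewise-linear utilities it is a second order cone program (see Natarajan, Sim and Uichanco [14]). Adding support information, such as limited liability or price limits, makes the problem NP-hard in general (see Bertsimas and Popescu [4]).

Two tractable substitutes are widely used. Natarajan, Sim and Uichanco [14] take a convolution of the mean-covariance and mean-support bounds. They apply the same device to the positive and negative parts of returns to obtain their partitioned statistics bound. Goh and Sim [8] develop convolution bounds for more general problems. The second substitute, from Delage and Ye [7], only requires the covariance to be dominated by the given matrix in the semidefinite order. Both substitutes are safe, but neither comes with an estimate of its error. This suggests the question that we study: *for which supports is the convolution bound exact, and for which is it at least within a constant factor?*

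Earlier work treats particular supports. Ellipsoidal supports admit exact semidefinite formulations (see Kuhn, Shafiee and Wiesemann [12]). Guo et al. [9] solve the two-piece problem on the nonnegative quadrant in closed form. Burer, Natarajan and Willemsen [5] study an alternative to the Delage–Ye relaxation on the box. Wiesemann, Kuhn and Sim [19] compare convolution bounds with exact conic reformulations and show that they can be conservative. We are not aware of a classification of supports by exactness or by approximation ratio.

The exactness half of our classification is close to the S-lemma and to the matrix decompositions of Sturm and Zhang [18]. The main contribution is the converse: no other support has any finite guarantee. Its proof passes through planar sections, in the tradition of the characterizations of quadrics by Busemann [6] and Soltan [17].

Throughout, the support is closed and convex with nonempty interior, and portfolio weights are unrestricted. Our results are as follows:

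1. In Section 2, we prove a dichotomy for the relaxed bound, which equals the convolution bound for two-piece utilities. It is exact on supports given by one second order cone constraint, and its approximation ratio is infinite on all others. For bounded supports we find the sharp order of the error, which has exactly three possible exponents. We also settle the exactness of the convolution bound for three or more pieces, and of the partitioned statistics bound for two pieces.

2. In Section 3, we extend the dichotomy to worst-case optimized certainty equivalent (OCE) risk measures whose utility has slopes on both sides of one. These include conditional value-at-risk (CVaR).

3. In Section 4, we illustrate the failure in closed form with a long-only portfolio of two assets.

## 2 Tightness of Expected Utility Bounds

Let $\mathcal W\subseteq\Re^n$ be closed and convex with nonempty interior. Let $\mathbb F$ be the family of distributions of $\tilde z$ on $\mathcal W$ with mean $\mu$ and covariance $Q$. Let $\mathbb F_\le$ be the family on $\mathcal W$ with mean $\mu$ and covariance $\preceq Q$. We call $(\mu,Q)$ *admissible* if $\mathbb F\ne\emptyset$, and we consider only admissible pairs.

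The utility function is $u(x)=\min_k\{a_kx+b_k\}$, with $K\ge2$ pieces, none redundant, and $a_1>\dots>a_K$. For the payoff $c+y'\tilde z$, define

$$U=\inf_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}\,u(c+y'\tilde z),\qquad U_\le=\inf_{\mathbb P\in\mathbb F_\le}\mathrm E_{\mathbb P}\,u(c+y'\tilde z).$$

Let $\pi_1(y,d)$ be the infimum of $\mathrm E\min_k\{a_ky'\tilde z+d_k\}$ over distributions on $\Re^n$ with mean $\mu$ and covariance $Q$. Let $\pi_2(y,d)$ be the infimum over distributions on $\mathcal W$ with mean $\mu$. The convolution bound of [14] is

$$U_{\rm conv}=\sup\{\pi_1(y_1,d_1)+\pi_2(y_2,d_2)\;:\;y_1+y_2=y,\ d_1+d_2=ac+b\}.$$

A standard duality argument relates the three values.

**Proposition 1.** *We have $U_{\rm conv}\le U_\le\le U$. If $K=2$, then $U_{\rm conv}=U_\le$.*

**Proof.** See Appendix A.

Ratios of utilities change when a constant is added to $u$. We therefore compare *risk premiums*. Set $\Delta=u(c+y'\mu)-U$, and define $\Delta_\le$ and $\Delta_{\rm conv}$ in the same way. Then $0\le\Delta\le\Delta_\le\le\Delta_{\rm conv}$. We also use

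$$\sigma=\sqrt{y'Qy},\qquad D=\sup_{\mathbb F}\mathrm E|y'(\tilde z-\mu)|,\qquad D_\le=\sup_{\mathbb F_\le}\mathrm E|y'(\tilde z-\mu)|,$$

which satisfy $D\le D_\le\le\sigma$. Suppose the mean payoff is at a kink of $u$ where the slope drops by $\alpha$. Concavity then gives

$$\tfrac{\alpha}{2}D\le\Delta\le\tfrac{a_1-a_K}{2}D,\qquad \tfrac\alpha2D_\le\le\Delta_\le\le\tfrac{a_1-a_K}{2}D_\le. \tag{2.1}$$

For $\sigma>0$, the distribution with equal masses at $\mu\pm Qy/\sigma$ has covariance $Qyy'Q/\sigma^2\preceq Q$. Hence

$$\mu\pm Qy/\sigma\in\mathcal W\quad\Longrightarrow\quad D_\le=\sigma. \tag{2.2}$$

### 2.1 General Convex Supports

**Definition 2.1.** *The set $\mathcal W$ is a* convex quadric *if $\mathcal W=\{z:\|Az+f\|_2\le t(z)\}$ for some matrix $A$, vector $f$ and affine function $t$.*

Examples are $\Re^n$, half-spaces, slabs, the quadrant $\Re^2_+$, ellipsoids, solid paraboloids and second order cones. Boxes and simplices with $n\ge2$, and orthants with $n\ge3$, are not convex quadrics. Our main result is stated next.

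**Theorem 2.1.**

*(a) If $\mathcal W$ is a convex quadric, then $U_\le=U$ for every $u$, every admissible $(\mu,Q)$ and every $(c,y)$. For $K=2$, also $U_{\rm conv}=U$.*

*(b) If $\mathcal W$ is not a convex quadric, then for every $\eta>0$ there are a portfolio $y\neq0$ and a nonempty open set of admissible pairs $(\mu,Q)$, with $Q\succ0$, on which*

$$D_\le=\sigma\qquad\text{and}\qquad D\le\eta\sigma.$$

*Consequently, for every fixed $u$, the ratios $\Delta_\le/\Delta$ and $\Delta_{\rm conv}/\Delta$ are unbounded over admissible data.*

**Proof.** See Appendix A.

In the instances of part (b), the relaxed bound on $D$ gains nothing from the support, although the support rules out almost all of the risk. No smoothness or boundedness of $\mathcal W$ is assumed. In particular, the conclusion holds for every non-ellipsoidal convex body, however close it is to a ball.

The obstruction applies to any bound that treats a larger covariance matrix as more risk.

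**Proposition 2.** *Fix $u$. Let $B(\mu,Q,c,y)\le U$ be a lower bound that is nonincreasing in $Q$ in the semidefinite order, over admissible pairs. If $\mathcal W$ is not a convex quadric, then $(u(c+y'\mu)-B)/\Delta$ is unbounded. In particular, $U$ itself is nonincreasing in $Q$ if and only if $\mathcal W$ is a convex quadric.*

**Proof.** See Appendix A.

Methods that are not monotone in $Q$ can escape this obstruction. For example, the moment sets of the triangle and the square have exact semidefinite descriptions (see Anstreicher and Burer [1]).

### 2.2 Bounded Supports

When $\mathcal W$ is bounded, we can ask how small the true deviation may be when the bound reports at least $m$. Define

$$\Gamma_{\mathcal W}(m)=\inf\big\{D\;:\;(\mu,Q)\text{ admissible},\ \ \max_{z\in\mathcal W}|y'(z-\mu)|\le1,\ \ D_\le\ge m\big\},$$

where the infimum is over $\mu$, $Q$ and $y$. For a two-piece utility with the mean at the kink, $D$ and $D_\le$ are the true and convolution premiums, up to the common factor $(a_1-a_2)/2$.

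**Theorem 2.2.** *Let $\mathcal W$ be bounded. For all sufficiently small $m>0$:*

*(a) If $\mathcal W$ is an ellipsoid, then $\Gamma_{\mathcal W}(m)=m$.*

*(b) If $n=2$ and $\mathcal W$ is a triangle, then $m^{3/2}/34\le\Gamma_{\mathcal W}(m)\le m^{3/2}$.*

*(c) In all other cases, $m^2\le\Gamma_{\mathcal W}(m)\le C_{\mathcal W}\,m^2$ for a constant $C_{\mathcal W}$.*

**Proof.** See Appendix A.

The lower bound $m^2$ holds trivially for every support. Thus in three or more dimensions, every convex body other than an ellipsoid has the worst possible order. For suitable moments, the bound charges a multiple of the standard deviation while the true premium is a multiple of the variance. The theorem also shows that large ratios require hedged portfolios, whose volatility is small relative to their range over $\mathcal W$.

### 2.3 Three or More Pieces

With three or more pieces, the convolution bound has a second source of error, which is present even on an interval.

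**Theorem 2.3.** *Fix $u$ with $K\ge3$. Then $U_{\rm conv}=U$ for all admissible data if and only if $\mathcal W=\Re^n$. Moreover, if $\mathcal W\ne\Re^n$, then $\Delta_{\rm conv}/\Delta$ is unbounded when both the data and the three-piece utility are allowed to vary.*

**Proof.** See Appendix A.

In the proof, the error is caused by a piece of $u$ that has no effect on any attainable payoff. Theorems 2.1 and 2.3 together give the complete answer: *the convolution bound is exact for all data if and only if $\mathcal W=\Re^n$, or $K=2$ and $\mathcal W$ is a convex quadric.*

### 2.4 Partitioned Statistics

Suppose the mean and covariance of $(\tilde z^+,\tilde z^-)$ are known. The partitioned statistics bound of [14] is the convolution bound for this vector, with support $\Re^{2n}_+$ and portfolio $(y,-y)$. We compare it with the worst case over all distributions of $\tilde z$ that have the given partitioned statistics.

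**Proposition 3.** *For one asset and $K=2$, the partitioned statistics bound is exact. For $n\ge2$ assets and every $u$, it overstates the risk premium by arbitrarily large factors, even for long-only portfolios.*

**Proof.** See Appendix A.

## 3 Consequences for Risk Measures

In this section, assume that $u(0)=0$, $1\in\partial u(0)$ and $a_1>1>a_K\ge0$. The worst-case OCE risk measure (see Ben-Tal and Teboulle [3] and [14]) is

$$\rho=\inf_{v\in\Re}\{v-U(c+v,y)\}.$$

Define $\rho_\le$ and $\rho_{\rm conv}$ by replacing $U$ with the corresponding bound. A bar denotes risk in excess of the expected loss, so $\bar\rho=\rho+c+y'\mu\ge0$. The choice $u(x)=\min\{x/\alpha,0\}$ gives CVaR at tail probability $\alpha\in(0,1)$.

**Theorem 3.1.**

*(a) If $\mathcal W$ is a convex quadric, then $\rho_\le=\rho$. For $K=2$, also $\rho_{\rm conv}=\rho$.*

*(b) Otherwise, $\bar\rho_\le/\bar\rho$ and $\bar\rho_{\rm conv}/\bar\rho$ are unbounded for every fixed $u$.*

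*(c) If $K=2$, then $\bar\rho$ and $\bar\rho_{\rm conv}$ are comparable to $D$ and $D_\le$ respectively, with positive constants depending only on $u$. Hence the exponents in Theorem 2.2 also apply to these risk measures.*

**Proof.** See Appendix A.

## 4 A Numerical Illustration

Let $\mathcal W=[-1,1]^2$ and $y=(\frac12,\frac12)$. For $0<\epsilon<1$, take the moments of the distribution

$$\mathbb P(1,1)=\mathbb P(-1,-1)=\tfrac\epsilon2,\qquad \mathbb P(1,-1)=\mathbb P(-1,1)=\tfrac{1-\epsilon}2. \tag{4.1}$$

The unit variances force all mass onto the corners, and the remaining moments fix the weights. Thus $\mathbb F$ contains only (4.1). For $\alpha\le\frac12$ and $\epsilon\le\alpha/(1-\alpha)$, the true CVaR is $\epsilon/(2\alpha)$.

The family $\mathbb F_\le$ also contains the distribution with mass $\alpha$ at $-\sqrt{\epsilon(1-\alpha)/\alpha}\,(1,1)$ and mass $1-\alpha$ at $\sqrt{\epsilon\alpha/(1-\alpha)}\,(1,1)$. Its CVaR is $\sqrt{\epsilon(1-\alpha)/\alpha}$, which is the mean-covariance bound of [14]. The convolution bound therefore has this value. Table 1 evaluates the two formulas.

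| Correlation $2\epsilon-1$ | True worst-case CVaR | Convolution bound | Ratio |
|---|---|---|---|
| −0.9 | 0.500 | 0.975 | 1.9 |
| −0.98 | 0.100 | 0.436 | 4.4 |
| −0.998 | 0.010 | 0.138 | 13.8 |
| −0.9998 | 0.001 | 0.044 | 43.6 |

Table 1: Worst-case CVaR on the square for $\alpha=0.05$.

If the square is replaced by its circumscribed disc, the bound keeps the same value and becomes exact, by Theorem 3.1(a).

## A Proofs

**Proof of Proposition 1:** Consider a random pair $(\tilde z,\tilde k)$ with $\tilde k\in\{1,\dots,K\}$ and $\mathrm E\tilde z=\mu$. Put $\lambda_k=\mathbb P(\tilde k=k)$ and $\gamma=\mathrm E[a_{\tilde k}(\tilde z-\mu)]$. Let $\mathcal Z_1$ be the set of pairs $(\lambda,\gamma)$ attainable when $\tilde z$ has covariance $Q$. Let $\mathcal Z_2$ be the set attainable when $\tilde z\in\mathcal W$. Both sets are convex, by mixing. Choosing $\tilde k$ to be a minimizing piece shows that

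$$\pi_l(y,d)=\inf_{(\lambda,\gamma)\in\mathcal Z_l}\Big\{y'\gamma+\sum_k\lambda_k(a_ky'\mu+d_k)\Big\}.$$

Let $V(\lambda)$ be the variance of $a_{\tilde k}$. Then $\mathcal Z_1$ is the compact set of pairs with $\lambda$ in the simplex and $\gamma\gamma'\preceq V(\lambda)Q$. Necessity is the Cauchy–Schwarz inequality, and it also holds when the covariance is $\preceq Q$. For sufficiency with $V>0$, take $\tilde z=\mu+(a_{\tilde k}-\mathrm Ea_{\tilde k})\gamma/V$ and add independent centered noise with covariance $Q-\gamma\gamma'/V$. The case $V=0$ is immediate.

Insert the formula for $\pi_1$ into the convolution. Sion's minimax theorem [16] allows us to exchange the supremum over the domain of $\pi_2$ with the minimum over $\mathcal Z_1$. The resulting inner supremum is finite only on $\operatorname{cl}\mathcal Z_2$, and we obtain

$$U_{\rm conv}=\min_{(\lambda,\gamma)\in\mathcal Z_1\cap\operatorname{cl}\mathcal Z_2}\Big\{y'\gamma+\sum_k\lambda_k\big(a_k(c+y'\mu)+b_k\big)\Big\}. \tag{A.1}$$

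Each distribution in $\mathbb F_\le$, with $\tilde k$ a minimizing piece, gives a feasible pair whose value is its expected utility. Hence $U_{\rm conv}\le U_\le\le U$.

Now let $K=2$, and let $(\lambda,\gamma)$ be feasible with $\lambda_1\lambda_2>0$. Define

$$z_1=\mu+\frac{\gamma}{(a_1-a_2)\lambda_1},\qquad z_2=\mu-\frac{\gamma}{(a_1-a_2)\lambda_2}.$$

For pairs in $\mathcal Z_2$ these are the conditional means of $\tilde z$. They therefore lie in $\mathcal W$, and this persists on the closure. The distribution $\lambda_1\delta_{z_1}+\lambda_2\delta_{z_2}$ has covariance $\gamma\gamma'/V\preceq Q$, and its expected utility is at most the objective in (A.1). If $\lambda_1\lambda_2=0$, then $\gamma=0$ and we use $\delta_\mu$. Hence $U_\le\le U_{\rm conv}$. □

**Proof of Theorem 2.1(a):** First suppose $\|A\mu+f\|<t(\mu)$. Let $q(z)=t(z)^2-\|Az+f\|^2$, with quadratic part $z'Hz$. Then $q\ge0$ on $\mathcal W$ and $q=0$ on $\partial\mathcal W$.

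Take a distribution of $\tilde z$ in $\mathbb F_\le$. Replace $\tilde z$ by its conditional mean given a minimizing piece of $u$. This increases neither the covariance nor the expected utility, and it leaves finitely many atoms. Next contract the atoms slightly toward $\mu$, which changes the expected utility arbitrarily little. We may thus assume that $q>0$ at every atom.

Put $\omega=\mathrm Eq(\tilde z)>0$ and $G=Q-\operatorname{Cov}(\tilde z)\succeq0$. Under any member of $\mathbb F$, the expectation of $q$ equals $\omega+\operatorname{tr}(HG)$. Since $\mathbb F\neq\emptyset$, we get $\operatorname{tr}(HG)\ge-\omega$.

We use the random-sign device of Ben-Tal, Nemirovski and Roos [2]. Let $O$ be an orthogonal matrix that diagonalizes $G^{1/2}HG^{1/2}$. Set $\tilde d=G^{1/2}O\tilde s$, where $\tilde s$ consists of independent uniform signs and is independent of $\tilde z$. Then

$$\mathrm E\tilde d\tilde d'=G,\qquad \tilde d'H\tilde d=\operatorname{tr}(HG)\ \text{ surely}.$$

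For an atom $z$ and a value $d$ of $\tilde d$, the interval $J=\{\tau:z+\tau d\in\mathcal W\}$ contains zero in its interior. If $J=[-\alpha,\beta]$ is bounded, then

$$q(z+\tau d)=q(z)(1+\tau/\alpha)(1-\tau/\beta).$$

Comparing leading coefficients gives $-q(z)/(\alpha\beta)=\operatorname{tr}(HG)\ge-\omega$, so $\alpha\beta\ge q(z)/\omega$. Centered distributions on $J$ attain every variance up to $\alpha\beta$, and every finite variance if $J$ is unbounded. We can therefore choose $\tilde\tau\in J$ with conditional mean zero and conditional variance $q(\tilde z)/\omega$.

The vector $\tilde z+\tilde\tau\tilde d$ lies in $\mathcal W$ and has mean $\mu$. Its covariance is

$$\operatorname{Cov}(\tilde z)+\mathrm E[q(\tilde z)/\omega]\,G=Q.$$

By Jensen's inequality, its expected utility is at most that of $\tilde z$. Hence $U\le U_\le$.

Finally suppose $\|A\mu+f\|=t(\mu)$. The smallest face of the second order cone containing $(t(\mu),A\mu+f)$ is a ray or the origin. Every distribution on $\mathcal W$ with mean $\mu$ is concentrated on the preimage of this face. That preimage is an affine subspace, or a half-space within one, and has $\mu$ in its relative interior. The first case applies inside this subspace. The claim for $K=2$ follows from Proposition 1. □

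Part (b) needs three lemmas. A *planar section* is a set $S=\mathcal W\cap\Pi$, where $\Pi$ is a two-dimensional affine plane meeting $\operatorname{int}\mathcal W$. The interior and boundary of $S$ are taken in $\Pi$.

A *certificate of level $\eta$* for $S$ consists of a finitely supported distribution $\mathbb P$ on $S$ with moments $(\mu,Q)$, a vector $y$ with $\sigma>0$, and a polynomial $q$ of degree at most two, such that

$$\mu\pm Qy/\sigma\in\operatorname{int}S,\qquad q(z)\ge|y'(z-\mu)|\ \text{ on }S,\qquad \mathrm E_{\mathbb P}q<\eta\sigma.$$

**Lemma A.1.** *If a planar section has a certificate of level $\eta$, then $D_\le=\sigma$ and $D\le\eta\sigma$ on a nonempty open set of admissible pairs with $Q\succ0$.*

**Proof.** Extend $q$ to a quadratic polynomial on $\Re^n$. We claim that for each $\epsilon>0$ there is an $M$ such that

$$q(z)+\epsilon(1+\|z\|^2)+M\operatorname{dist}(z,\Pi)^2\ge|y'(z-\mu)|\quad\text{on }\mathcal W. \tag{A.2}$$

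Otherwise, some $z_j\in\mathcal W$ violates (A.2) with $M=j$, for each $j$. Then $\operatorname{dist}(z_j,\Pi)^2/(1+\|z_j\|^2)\to0$. A finite limit point of $(z_j)$ would lie in $S$ and contradict the certificate. So along a subsequence, $z_j/\|z_j\|$ tends to a recession direction $e$ of $\mathcal W$ parallel to $\Pi$. The quadratic part of $q$ at $e$ is at most $-\epsilon$. Hence $q$ is eventually negative on the ray $\mu+\Re_+e\subseteq S$, which is again a contradiction.

For small $\epsilon$, the left side of (A.2) has $\mathbb P$-expectation below $\eta\sigma$. Its expectation under any distribution is a continuous function of the first two moments. Together with (2.2), this gives $D\le\eta\sigma$ and $D_\le=\sigma$ for all admissible pairs near $(\mu,Q)$.

In the coordinates $(\mu,Q+\mu\mu')$, the admissible pairs form a convex set. It has nonempty interior, because no nonzero quadratic polynomial vanishes on $\mathcal W$. Every admissible pair is therefore a limit of interior pairs, and these have $Q\succ0$. □

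A *chord* of $S$ is a segment $[v,w]$ whose endpoints are in $\partial S$ and whose other points are in $\operatorname{int}S$. Let $\ell_v$ and $\ell_w$ be nonzero affine functions on $\Pi$ that are nonnegative on $S$ and vanish at $v$ and $w$ respectively. Let $\ell$ be a nonzero affine function vanishing on the chord. On $S\cap\{\ell\ne0\}$, define

$$R=\frac{\ell_v\ell_w}{\ell^2},\qquad\kappa=\inf R\in[0,\infty).$$

We call $S$ *balanced* if $\liminf R=\kappa$ at both endpoints, for every chord and every choice of these functions.

**Lemma A.2.** *A planar section that is not balanced has certificates of every positive level.*

**Proof.** Suppose $\liminf_{z\to v}R>\kappa$. The polynomial $q_0=\ell_v\ell_w-\kappa\ell^2$ is nonnegative on $S$ and vanishes at $v$ and $w$. There are $\delta,r>0$ such that $q_0\ge\delta\ell^2$ on $S\cap\{\|z-v\|\le r\}$.

Fix $\theta\in(0,1)$, and choose $p\in S$ with $\ell(p)\ne0$ and $R(p)\le\kappa+\theta^2$. Set

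$$\mathbb P=(1-\epsilon)\big[(1-\theta^2)\delta_v+\theta^2\delta_w\big]+\epsilon\,\delta_p,\qquad y=\nabla\ell,\qquad s=\sqrt\epsilon\,|\ell(p)|.$$

Then

$$\mathrm E\ell^2=s^2,\qquad|\mathrm E\ell|=\sqrt\epsilon\,s,\qquad\sigma=\sqrt{1-\epsilon}\,s,\qquad\mathrm Eq_0\le\theta^2s^2.$$

Also $Qy=\epsilon\ell(p)(p-\mu)$. As $\epsilon\downarrow0$, both points $\mu\pm Qy/\sigma$ therefore tend to $(1-\theta^2)v+\theta^2w\in\operatorname{int}S$.

We use the inequality $|\ell|\le\ell^2/(2h)+h/2$. Take $h=\theta s$ within distance $r$ of $v$, and $h=s/\theta$ elsewhere. It follows that

$$q=\frac{q_0}{2\delta\theta s}+\frac{\theta s}2+\frac{\theta\ell^2}{2s}+\frac{s\|z-v\|^2}{2\theta r^2}+|\mathrm E\ell|$$

majorizes $|\ell-\mathrm E\ell|$ on $S$. Since $\mathrm E\|\tilde z-v\|^2\to\theta^2\|w-v\|^2$, we obtain

$$\limsup_{\epsilon\downarrow0}\frac{\mathrm Eq}{\sigma}\le\theta\Big(\frac1{2\delta}+1+\frac{\|w-v\|^2}{2r^2}\Big).$$

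The constants $\delta$ and $r$ do not depend on $\theta$, so the right side can be made arbitrarily small. □

**Lemma A.3.** *Let $S$ be balanced. Take coordinates $(t,s)$ in which $S\subseteq\{t\ge0\}$ and the origin $v$ is a boundary point whose only supporting line is $t=0$. Define*

$$\varphi(x)=\inf\{h>0:(1,x)/h\in S\}.$$

*Then $\varphi=\max\{g,0\}$ for a convex polynomial $g$ of degree at most two.*

**Proof.** *Step 1: Every endpoint of a chord has a unique supporting line.* Suppose a chord $[v_0,w]$ has two supporting lines at $v_0$. The sum of the two supporting functions is a valid choice of $\ell_{v_0}$, and it is at least a positive multiple of $\|z-v_0\|$ on $S$. Also $\ell_w(v_0)>0$ and $\ell^2=O(\|z-v_0\|^2)$. Thus $R\to\infty$ at $v_0$, contradicting balance.

*Step 2: The function $\varphi$ is quadratic where it is positive.* The supporting line at $v$ is unique, so every ray from $v$ into $\{t>0\}$ meets $\operatorname{int}S$. Hence $\varphi$, which is a restriction of the gauge of $S$, is finite and convex. In the coordinates $x=s/t$ and $h=1/t$, the set $S\cap\{t>0\}$ is $\{h>0,\ h\ge\varphi(x)\}$. The chords from $v$ end at the points $w=(1,x_0)/\varphi(x_0)$ with $\varphi(x_0)>0$.

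Fix such an $x_0$, and let $L$ be an affine minorant of $\varphi$ that is exact at $x_0$. Take $\ell_v=t$, $\ell_w=1-tL(s/t)$ and $\ell=s-x_0t$. Then

$$R=\frac{h-L(x)}{(x-x_0)^2}.$$

Points with $t>0$ are dense in $S$, so the other points do not affect the infimum or the lower limits of $R$.

As $z\to v$, we have $\ell_w\to1$ and $|s-x_0t|/\sqrt t=|s|/\sqrt t+O(\sqrt t)$. Hence $\liminf_{z\to v}R$ does not depend on $x_0$ or $L$. By balance at $v$, the same is true of $\kappa$. The definition of $\kappa$ and balance at $w$ now give

$$\varphi(x)\ge L(x)+\kappa(x-x_0)^2\quad\text{for all }x, \tag{A.3}$$

$$\liminf_{x\to x_0}\frac{\varphi(x)-L(x)}{(x-x_0)^2}=\kappa. \tag{A.4}$$

Let $I$ be a component of $\{\varphi>0\}$. By (A.3), the function $\psi=\varphi-\kappa x^2$ has an exact affine minorant at each point of $I$, so it is convex on $I$.

Suppose $\psi$ is not affine on $I$. For some $[x_1,x_2]\subset I$ and some small $\delta>0$, the function $\psi-\delta x^2$ lies strictly below its secant at the midpoint. Its difference from the secant then has an interior minimizer $x_0$. Near this point,

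$$\varphi(x)\ge L(x)+(\kappa+\delta)(x-x_0)^2$$

for an affine $L$ that is exact at $x_0$. By convexity, $L$ is a global minorant of $\varphi$. This contradicts (A.4).

Thus $\varphi$ agrees on $I$ with a polynomial $g_I$ of the form $\kappa x^2$ plus an affine function. By (A.3), $\varphi\ge g_I$ everywhere. Moreover,

$$\ell_v\ell_w-\kappa\ell^2=t-t^2g_I(s/t),$$

and this polynomial vanishes on $\partial S$ near $w$. By Step 1, the same argument applies with $v$ and $w$ exchanged. So the polynomial also vanishes on $\partial S$ near $v$.

*Step 3: One polynomial suffices.* If $\{\varphi>0\}$ has at most one component, we are done. Otherwise it consists of a left and a right half-line, with polynomials $g_-$ and $g_+$.

Suppose $\kappa>0$. Both polynomials $t-t^2g_\pm(s/t)$ vanish on $\partial S$ near $v$. On the line $t=0$ they equal $-\kappa s^2$, so nearby boundary points other than $v$ have $t>0$. The difference of the two polynomials is $t$ times a linear function. If that function were nonzero, $\partial S$ would be a segment near $v$, with $t>0$ on both sides of $v$. This is impossible, so $g_-=g_+$.

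Suppose $\kappa=0$. Then $g_\pm$ are affine, with slopes $\beta_+>0>\beta_-$, and

$$S=\{t\ge0,\ m_-\ge0,\ m_+\ge0\},\qquad m_\pm=1-tg_\pm(s/t).$$

The point $(0,1/\beta_+)$ is a corner of $S$ at which $m_->0$. A boundary point over the left half-line has $t>0$ and $m_+>0$. The segment between these two points is a chord ending at a corner, contradicting Step 1. □

**Proof of Theorem 2.1(b):** All closed intervals, half-lines and $\Re^n$ itself are convex quadrics, so we may assume $n\ge2$ and $\mathcal W\ne\Re^n$. We show that if every planar section is balanced, then $\mathcal W$ is a convex quadric. Lemmas A.1 and A.2 then give the first assertion, and (2.1) gives the second.

Choose a boundary point nearest to some interior point, and make it the origin. A ball contained in $\mathcal W$ touches this point. Hence there are coordinates $(t,s)\in\Re\times\Re^{n-1}$ such that $\mathcal W\subseteq\{t\ge0\}$ and every ray from the origin into $\{t>0\}$ meets $\operatorname{int}\mathcal W$. The function

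$$\Phi(x)=\inf\{h>0:(1,x)/h\in\mathcal W\},\qquad x\in\Re^{n-1},$$

is finite and convex. Each line in the hyperplane $t=1$ spans, with the origin, a plane that gives a planar section. By Lemma A.3, the restriction of $\Phi$ to every line is the positive part of a polynomial of degree at most two.

If $\Phi\equiv0$, put $g=0$. Otherwise take an open box on which $\Phi>0$. Interpolation in each coordinate shows that $\Phi$ agrees on the box with a polynomial $g$. This polynomial is convex and has degree at most two along segments of the box. It is therefore a convex polynomial of total degree at most two. Considering the lines through the center of the box gives $\Phi=\max\{g,0\}$ everywhere.

Write $g(x)=\|Bx\|^2+\beta'x+\beta_0$, and put $r=1-\beta's-\beta_0t$. For $t>0$, a point lies in $\mathcal W$ if and only if $1/t\ge g(s/t)$, that is, $tr\ge\|Bs\|^2$. Taking closures gives

$$\mathcal W=\{t\ge0,\ r\ge0,\ tr\ge\|Bs\|^2\}=\{\|(2Bs,\,t-r)\|\le t+r\}.$$

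This is a convex quadric. □

**Proof of Proposition 2:** Take an instance supplied by Lemma A.1, and put the mean payoff at a kink with slope drop $\alpha$. Equal masses at $\mu\pm Qy/\sigma$ show that $Q_0=Qyy'Q/\sigma^2\preceq Q$ is admissible. Hence

$$B(Q)\le B(Q_0)\le U(Q_0)\le u(c+y'\mu)-\alpha\sigma/2.$$

On the other hand, $\Delta\le(a_1-a_K)\eta\sigma/2$, and $\eta$ is arbitrary. Taking $B=U$ shows that $U$ is not nonincreasing in $Q$. On a convex quadric, $U=U_\le$, which is nonincreasing in $Q$. □

**Proof of Theorem 2.2:** Part (a) follows from Theorem 2.1(a) with $u(x)=-|x|$, after rescaling $y$. Below, we write $x=y'(z-\mu)$.

*Part (c).* If $|x|\le1$ on $\mathcal W$, then $D\ge\sigma^2\ge D_\le^2$. This is the lower bound.

For the upper bound, we first find a planar section that is neither an ellipse nor a triangle. If $n=2$, take $\mathcal W$ itself. Let $n\ge3$. The planes meeting $\operatorname{int}\mathcal W$ form a connected family, and the sections vary continuously with the plane. Ellipses and triangles are disjoint closed classes of planar convex bodies. If no suitable section existed, either all sections would be ellipses or all would be triangles.

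A convex body whose planar sections are all ellipses is an ellipsoid [6], which is excluded. A convex body whose planar sections are all polygons is a polytope [11]. So if all sections were triangles, a three-dimensional section through an interior point would be a polytope. Take a plane that supports this polytope exactly along an edge, and shift it slightly inward. The resulting section has two parallel sides, so it is not a triangle.

Let $S$ be the section found, and let $E$ be the ellipse of least area containing it. The contact set $Z=S\cap\partial E$ has at least three points [10], and it is not all of $\partial E$. Let $p_1,p_2$ be the endpoints of a component of $\partial E\setminus Z$, and let $p_3$ be another point of $Z$.

Every distribution on $\{p_1,p_2,p_3\}$ is determined, among distributions on $\mathcal W$, by its first two moments. Indeed, the covariance confines the mass to the plane, and the quadratic equation of $E$ then confines it to $Z$. Multiply an affine equation of the line $p_1p_2$ by one of the tangent to $E$ at $p_3$. With suitable signs, the product is nonnegative on $Z$ and vanishes there only at the three points. The mean then fixes the three weights.

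Since $S$ is not the triangle $p_1p_2p_3$, one side of this triangle is a chord $[v,w]$. Let $p$ be the third vertex. Choose an affine $\ell$ on $\Re^n$ with $\ell(v)=\ell(w)=0$ and $\ell(p)=1$, and put $y=\nabla\ell$. For the moments of $\frac{1-\epsilon}2(\delta_v+\delta_w)+\epsilon\delta_p$, we have

$$\sigma^2=\epsilon(1-\epsilon),\qquad D=2\sigma^2.$$

As in Lemma A.2, $Qy/\sigma\to0$ and $\mu$ tends to an interior point, so $D_\le=\sigma$ for small $\epsilon$. Dividing $y$ by $C=2\max_{\mathcal W}|\ell|$ meets the normalization and gives $D=2CD_\le^2$. All small values of $D_\le$ occur as $\epsilon$ varies.

*Part (b), upper bound.* Use barycentric coordinates $z=(z_1,z_2,z_3)$. Put mass $1-m$ at $(1,0,0)$, and mass $m/2$ at each of the points $\frac12(0,1\pm\sqrt m,1\mp\sqrt m)$. For $x=z_2-z_3$, we have $\mathrm Ex=0$ and $\sigma=m$. The points $\mu\pm Qy/\sigma$ are $(1-m,m,0)$ and $(1-m,0,m)$, so $D_\le=m$.

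Under any member of $\mathbb F$ we have $\mathrm E\tilde z_1(1-\tilde z_1)=0$. Hence $x\ne0$ with probability at most $m$. The Cauchy–Schwarz inequality gives $D\le\sqrt m\,\sigma=m^{3/2}$.

*Part (b), lower bound.* Let $|x|\le1$ on $\mathcal W$. Fix $\mathbb P'\in\mathbb F_\le$, and put $m=\mathrm E'|x|\le1$. We show that $D\ge m^{3/2}/34$. We may assume $D<m/2$.

Let $X$ and $X'$ be the matrices $\mathrm E\tilde z\tilde z'$ under $\mathbb F$ and $\mathbb P'$. Their difference is nonzero and positive semidefinite, with zero row sums. It therefore has a negative off-diagonal entry. Let $\theta\ge1$ be the largest number for which $X^*=X'+\theta(X-X')$ is entrywise nonnegative. Some off-diagonal entry of $X^*$ is then zero.

An entrywise nonnegative, positive semidefinite $3\times3$ matrix is a sum of matrices $ww'$ with $w\ge0$ [13]. Thus $X^*$ is the second moment matrix of a distribution on the triangle with mean $\mu$. For any such distribution $\mathbb P^*$, the mixture $(1-1/\theta)\mathbb P'+\mathbb P^*/\theta$ belongs to $\mathbb F$. Since $m>D$, this forces $\mathrm E^*|x|\le D$. Replacing $X$ by $X^*$ thus keeps $\mathbb P'\in\mathbb F_\le$ and does not increase $D$. We may therefore assume $X_{12}=0$.

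We have $\mu_1,\mu_2>0$. Otherwise the problem lies on an edge, where $D=D_\le$ by Theorem 2.1(a). For $i=1,2$, put

$$A_i=X_{ii}/\mu_i\in(0,1],\qquad p_i=\mu_i/A_i,\qquad v_i=A_ie_i+(1-A_i)e_3,$$

where the $e_i$ are the vertices. Put also $v_0=e_3$ and $p_0=1-p_1-p_2$. Under $\mathbb F$, the events $\{\tilde z_i>0\}$ for $i=1,2$ are disjoint. By Cauchy–Schwarz they have probabilities at least $p_i$, so $p_0\ge0$. The distribution $\mathbb P_0=\sum_{i=0}^2p_i\delta_{v_i}$ belongs to $\mathbb F$. Writing $x_i=x(v_i)$, we get $D\ge\sum_ip_i|x_i|$.

Let $\beta_i=z_i/A_i\ge0$ for $i=1,2$, and let $\beta_0=1-\beta_1-\beta_2$. Then

$$x=\sum_{i=0}^2\beta_ix_i,\qquad z_3=\beta_0+(1-A_1)\beta_1+(1-A_2)\beta_2.$$

Put $T=\mathrm E'|\beta_0|$. These identities and the covariance inequality give

$$T^2\le p_0,\qquad T\le2\mu_3,\qquad m\le D+T|x_0|.$$

In particular $T|x_0|\ge m/2$. One of the three terms of

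$$\mu_3=p_0+p_1(1-A_1)+p_2(1-A_2)$$

is at least $T/6$. If it is $p_0$, then $D\ge p_0|x_0|\ge m/12$. Otherwise we may assume $p_1(1-A_1)\ge T/6$. If $|x_1|\ge|x_0|/2$, then $D\ge p_1|x_1|\ge m/24$.

It remains to treat the case $|x_1-x_0|\ge|x_0|/2$. Consider the part $p_0\delta_{v_0}+p_1\delta_{v_1}$ of $\mathbb P_0$, on the edge parametrized by $z_1\in[0,1]$. It has mass $w=p_0+p_1$. After normalization, it has mean $\bar A=p_1A_1/w$ and standard deviation $A_1\sqrt{p_0p_1}/w$. The number

$$r=\frac{A_1}w\min\{\sqrt{p_0p_1},\ p_1(1-A_1)\}$$

is at most this standard deviation, at most $\bar A$, and at most $1-\bar A$. Equal masses at $\bar A\pm r$ are therefore feasible for the relaxed problem on this edge, and they give $\mathrm E|x|\ge r|x_1-x_0|/A_1$.

Apply Theorem 2.1(a) on the edge to replace this part of $\mathbb P_0$ by measures with the same moments. Using $T\le1$ and $|x_0|\le1$, we obtain

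$$D\ge|x_1-x_0|\min\{\sqrt{p_0p_1},\,p_1(1-A_1)\}\ge\frac{|x_0|\,T^{3/2}}{12}\ge\frac{(m/2)^{3/2}}{12}\ge\frac{m^{3/2}}{34}.\qquad\square$$

**Proof of Theorem 2.3:** If $\mathcal W=\Re^n$, then $U_{\rm conv}\ge\pi_1(y,ac+b)=U$, so the bound is exact.

Otherwise, choose coordinates in which $\mathcal W$ contains the unit ball and lies in $\{z_1\le1\}$. Fix $\nu\in(0,1)$. Take $\mu=0$ and a diagonal $Q\succ0$ with $Q_{11}=\nu^2$ and $\operatorname{tr}Q\le1$. Scaled independent signs show that this pair is admissible.

Let $\tau$ and $\tau-s$ be the two largest kinks of $u$. Put $\alpha=a_{K-1}-a_K$ and $\beta=a_{K-2}-a_{K-1}$, and consider the payoff $\tau-s\tilde z_1$. On $\mathcal W$, the utility equals the minimum of the last two pieces. Hence $\Delta=\alpha s\nu/2$, which is attained by the sign distribution.

In (A.1), give the last three pieces the probabilities $(p,\frac12-p,\frac12)$, and take $\gamma=\gamma_1e_1$ with $\gamma_1\ge0$. The objective is $u(\tau)-s(\gamma_1-\beta p)$. The pair belongs to $\mathcal Z_1$ if $\gamma_1\le\nu\sqrt V$, where

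$$V=\alpha^2/4+p\beta(\alpha+\beta)-p^2\beta^2.$$

It belongs to $\mathcal Z_2$ if $\gamma_1\le\alpha/2+\beta p$. To see this, take $\tilde z=-\theta e_1$ when $\tilde k=K$ and $\tilde z=\theta e_1$ otherwise, with $\theta\in[0,1]$. Therefore

$$\Delta_{\rm conv}\ge s\big(\min\{\nu\sqrt V,\ \alpha/2+\beta p\}-\beta p\big). \tag{A.5}$$

At $p=0$ the right side equals $\Delta$. Its right derivative there is $s\beta(\nu(\alpha+\beta)/\alpha-1)$, which is positive if $\nu>\alpha/(\alpha+\beta)$. This proves that the bound is not exact.

For the last assertion, fix $\alpha=s=1$ and $\nu$. Put $p=1/(4\nu^2\beta^2)$ and let $\beta\to\infty$. Then $\beta p\to0$ and $\nu^2V\to(1+\nu^2)/4$. The right side of (A.5) tends to $1/2=\Delta/\nu$, and $\nu$ can be arbitrarily small. □

**Proof of Proposition 3:** Partitioned statistics satisfy $\mathrm E\tilde z_i^+\tilde z_i^-=0$. Hence every distribution on $\Re^{2n}_+$ with these moments is the distribution of $(\tilde z^+,\tilde z^-)$ for some $\tilde z$. For $n=1$, the quadrant $\{|w_1-w_2|\le w_1+w_2\}$ is a convex quadric, and Theorem 2.1(a) applies.

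For $n\ge2$, let the first two assets follow (4.1), with weights $\frac12$ each and zero weight on the others. The partitioned statistics imply $\mathrm E(|\tilde z_i|-1)^2=0$ for $i=1,2$, so they determine the joint law of these two assets. Thus $D=\epsilon$ and $\sigma=\sqrt\epsilon$.

Take the remaining assets independent of the first two. For the partitioned vector, the two points in (2.2) have coordinates $(1\pm\sqrt\epsilon)/2$ for the first two assets, and agree with the mean elsewhere. Both lie in the orthant, so $D_\le=\sqrt\epsilon$. Now apply (2.1) and Proposition 1, and let $\epsilon\downarrow0$. □

**Proof of Theorem 3.1:** Part (a) follows from Theorem 2.1(a). For the other parts, put

$$k_1=\min\{a_1-1,1-a_K\},\qquad k_2=\max\{a_1-1,1-a_K\},\qquad b^*=\max\{b_1,b_K\}.$$

Then

$$x-k_2|x|\le u(x)\le x-k_1|x|+b^*.$$

Use the left inequality with $v=-(c+y'\mu)$. Use the right inequality together with $\mathrm E|\tilde x+v|\ge\frac12\mathrm E|\tilde x-\mathrm E\tilde x|$, which holds for every $v$. We obtain

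$$\tfrac{k_1}2D-b^*\le\bar\rho\le k_2D,\qquad\tfrac{k_1}2D_\le-b^*\le\bar\rho_\le\le k_2D_\le.$$

Take an instance from Theorem 2.1(b), and multiply $y$ by a factor tending to infinity. The lower limit of $\bar\rho_\le/\bar\rho$ is then at least $k_1/(2k_2\eta)$. Since $\bar\rho_{\rm conv}\ge\bar\rho_\le$, this proves (b).

If $K=2$, the kink is at the origin, so $b^*=0$. Also $\bar\rho_{\rm conv}=\bar\rho_\le$ by Proposition 1. This proves (c). □
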